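# The Optimal Sensitivity of Power Mean Laplacians for Multilayer Graph Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

The power mean Laplacian merges the $T$ layers of a multilayer graph. For a strongly negative exponent $p$, one informative layer is enough for it to recover the clusters of an expected stochastic block model. The expected layers commute, so this guarantee is shared by every matrix extension of the scalar power mean, and one may ask which extension suffers least when the layers are perturbed. We determine the smallest possible amplification of errors, up to absolute constants, for all $p$ and $T$. For large $|p|$ it is of order $\sqrt T\log\log|p|$, and the lower bound holds for every merging rule. The usual matrix power mean amplifies errors by roughly $\kappa^{|p|/2}$, where $\kappa$ bounds the condition number of a shifted layer, and it is optimal exactly when $\kappa^{|p|}=O(T)$. We also give an explicit mean which keeps the recovery guarantees and whose amplification grows at most linearly in $|p|$.

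## 1 Introduction

A multilayer graph records several kinds of relations on one set of nodes. Many spectral methods for such graphs first merge the layers into one matrix, for instance by a convex combination [6] or a sum of squares [11]. Mercado, Gautier, Tudisco and Hein [13] proposed to use the matrix power mean of the Laplacians. They showed that, in the expected stochastic block model (SBM), the limits $p\to-\infty$ and $p\to\infty$ act on the layers as a logical OR and AND. The approach was later carried over to signed graphs [14] and to semi-supervised learning [15].

To pass from expected to observed graphs, one has to know how an error in the layers affects their mean. In [14] concentration of the matrix power mean is deduced in this way from concentration of the individual layers. However, the OR and AND properties only involve commuting matrices, on which all extensions of the scalar mean agree. Another extension might therefore have the same properties and be far more stable.

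In this paper we determine how much can be gained. We define the sensitivity of an arbitrary merging rule in Section 2. In Section 3 we find its optimal order, jointly in the exponent and the number of layers. The core of the result is a sharp Lipschitz estimate for $\log\sum_t e^{X_t}$ on tuples of commuting matrices. Section 4 gives an explicit alternative to the matrix power mean, and Section 5 applies the bounds to sampled graphs.

The closest earlier work is on operator Lipschitz functions. The Lipschitz constant of the absolute value on $n\times n$ matrices has order $\log n$, see [7]. Aleksandrov and Peller [1] showed that its dimension-free modulus of continuity has order $\delta\log\log(1/\delta)$. Since $2\max(x,y)=x+y+|x-y|$, the logarithms in our results are essentially due to these works when $T=2$. Estimates for general functions of commuting tuples are given in [5, 16], but they do not give the sharp dependence on $T$ for the power mean.

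To obtain that dependence we borrow ideas from quantum query complexity. Our lower bounds are real-valued analogues of the adversary bound for OR and of its composition theorem [9]. The upper bound uses random pivots, as in the minimum finding algorithm of Dürr and Høyer [8], and turns a decision tree into a matrix factorization in the spirit of [2, 12]. None of these quantum results is needed in the proofs.

## 2 Sensitivity of power means of Laplacians

Consider $T\ge2$ graphs on $n$ common nodes, with normalized Laplacians $L^{(t)}_{\rm sym}$. Throughout, $\|\cdot\|$ is the operator norm, and for two tuples of matrices we write $\|A-B\|=\max_t\|A_t-B_t\|$. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

### 2.1 Power means for multilayer graphs

For real $p\ne0$, the scalar power mean and the matrix power mean [3] are
$$m_p(a)=\Big(\frac1T\sum_t a_t^p\Big)^{1/p},\qquad M_p(A)=\Big(\frac1T\sum_t A_t^p\Big)^{1/p}.$$
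We apply them to the shifted Laplacians $A_t=L^{(t)}_{\rm sym}+\varepsilon I$, for both signs of $p$. These belong to the set $\mathcal A_n$ of real symmetric $n\times n$ matrices with spectrum in $[\varepsilon,2+\varepsilon]$.

We assume $\varepsilon\ge1/4$. This covers the choice $\varepsilon=\log(1+|p|)$ made in [13] for $p\le-1$, and any other positive lower bound would only change constants. Put
$$\kappa=1+\frac2\varepsilon,\qquad \beta=|p|\log\kappa,\qquad \ell=\log T,\qquad q=\frac{1+\beta}{\ell}.$$

### 2.2 Merging rules and their sensitivity

We call a tuple *commuting* if its members commute with each other. For such a tuple, $M_p$ applies $m_p$ to the joint eigenvalues. We define $M_{-\infty}$ and $M_\infty$ on commuting tuples in the same way, using the minimum and the maximum.

**Definition 1.** A *merging rule* is any map $F$ from $\mathcal A_n^T$ to the symmetric $n\times n$ matrices. Its *sensitivity* $\operatorname{sens}(F)$ is the least $K\in[0,\infty]$ such that
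$$\|F(B)-M_p(A)\|\le K\,\|A-B\|$$
for all commuting $A\in\mathcal A_n^T$ and all $B\in\mathcal A_n^T$. We set
$$\Lambda_n(p,T)=\inf_F\operatorname{sens}(F),\qquad \Lambda(p,T)=\sup_n\Lambda_n(p,T).$$

Here $A$ stands for the expected layers and $B$ for the observed ones. We do not require a rule to be continuous, symmetric or efficiently computable. In particular, $\Lambda_n$ is a lower bound for the Lipschitz constant of every matrix extension of $m_p$.

## 3 The optimal sensitivity

Our main result is the following. All proofs are given in the Appendix.

**Theorem 1.** *For all $T\ge2$ and all real $p\neq0$,*
$$\Lambda(p,T)\asymp\begin{cases}\dfrac{e^{\beta/2}}{1+\beta}&\text{if }\beta\le\log T,\\[3mm] \sqrt T\,\log\Big(1+\log\dfrac{1+\beta}{\log T}\Big)&\text{if }\beta\ge\log T.\end{cases}$$
*The lower bound remains true if $A$ and $B$ are restricted to shifted Laplacians of connected regular weighted graphs with loops.*

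We discuss the two ranges in turn, and then the limits $p=\pm\infty$.

### 3.1 Case 1: No layer can outweigh the others

The number $e^\beta=\kappa^{|p|}$ is the largest possible ratio between two terms of $\sum_ta_t^p$. Hence $\beta\le\log T$ says that no term is much larger than all the others together. In this range the mean used in [13] cannot be improved by more than a constant.

**Theorem 2.** *For all $n\ge2$, $T\ge2$ and real $p\ne0$, we have $\operatorname{sens}(M_p)\asymp e^{\beta/2}/(1+\beta)$.*

**Corollary 1.** *On any set of parameters, $\operatorname{sens}(M_p)/\Lambda(p,T)$ is bounded if and only if $\kappa^{|p|}/T$ is bounded.*

### 3.2 Case 2: One layer can outweigh the others

The range $\beta\ge\log T$ is the one in which the mean begins to act as an OR or an AND. For a fixed shift and $|p|\to\infty$, the sensitivity of $M_p$ grows exponentially, while the optimum has order $\sqrt T\log\log|p|$. The following rule attains the optimum within a factor two. The idea of making Laplacians commute before clustering appears in [4].

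> **Algorithm 1: Merging through a nearest commuting tuple**
>
> **Input:** $B\in\mathcal A_n^T$.
> 1. Choose a commuting $B^\sharp\in\mathcal A_n^T$ that minimizes $\|B-B^\sharp\|$.
> 2. Return $M_p(B^\sharp)$.

A minimizer exists by compactness. We use this rule to identify what is achievable, and we do not claim that its first step can be done efficiently.

### 3.3 Case 3: The limits OR and AND

In the limit cases no rule has a sensitivity bounded independently of the size of the graph.

**Theorem 3.** *For $n>T\ge2$,*
$$\sqrt T+\log n\ \lesssim\ \Lambda_n(\pm\infty,T)\ \lesssim\ \sqrt T\log n .$$

Thus the order is $\log n$ for each fixed number of layers. The joint dependence on $n$ and $T$ in this case remains open.

## 4 A saturated matrix power mean

The instability of $M_p$ arises because one layer can contribute an enormous term to $\sum_tA_t^p$. We remove it by comparing the sum with a moving threshold and capping each term slightly above that threshold.

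Let $a_0=\varepsilon$ if $p>0$ and $a_0=2+\varepsilon$ if $p<0$. Then
$$f(a)=p\log(a/a_0)$$
maps $[\varepsilon,2+\varepsilon]$ onto $[0,\beta]$. Fix two smooth nondecreasing functions $e_*$ and $g$ on $\mathbb R$:

- $e_*(x)=e^x$ for $x\le1$, and $e_*$ is constant on $[2,\infty)$;
- $g=0$ on $(-\infty,-1]$, $g$ is strictly increasing on $[-1,1]$, and $g(y)+g(-y)=1$.

For a tuple $X$ of symmetric matrices and $u\in\mathbb R$, let
$$S_u(X)=\sum_te_*(X_t-uI),\qquad G_u(X)=g(\log S_u(X)).$$

**Definition 2.** For $\beta\ge\ell$, the *saturated power mean* of $A\in\mathcal A_n^T$ is
$$\widetilde M_p(A)=f^{-1}\Big(\int_{\ell-1}^{\ell+\beta+1}G_u\big(f(A_1),\dots,f(A_T)\big)\,du-I\Big).$$

This mean is symmetric in the layers and compatible with relabeling the nodes.

**Theorem 4.** *Let $\beta\ge\ell$. Then $\widetilde M_p$ takes values in $\mathcal A_n$, and the following hold.*

1. *If $A_tv=a_tv$ for all $t$, then $\widetilde M_p(A)v=m_p(a)v$.*
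2. *If $A_t\preceq(1+\varepsilon)I$ for all $t$, then the eigenvectors of $\widetilde M_p(A)$ with eigenvalues below $1+\varepsilon$ span the sum of the ranges of the matrices $(1+\varepsilon)I-A_t$.*
3. *For all $A,B\in\mathcal A_n^T$, commuting or not,*
$$\|\widetilde M_p(A)-\widetilde M_p(B)\|\lesssim\sqrt T\;\frac{1+\beta-\log T}{\log T}\;\|A-B\|.$$

By the first property, Theorem 1 of [13] holds for $\widetilde M_p$. The second gives Theorem 3 of [13], where layer $t$ only separates the cluster $\mathcal C_t$ from its complement. Indeed, the range belonging to that layer is spanned by the indicators of these two sets. By the third property and Theorem 1, $\widetilde M_p$ has optimal order whenever $\log T\le\beta=O(\log T)$.

## 5 Graphs sampled from the stochastic block model

Take $k$ clusters of equal size. In layer $t$, edges and loops are drawn independently, with probability $p^{(t)}_{\rm in}$ inside clusters and $p^{(t)}_{\rm out}$ between them. Different layers may depend on each other. Let $d$ be the smallest expected degree, and assume that some layer is informative:
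$$\rho=\max_t\rho_t>0,\qquad \rho_t=\frac{p^{(t)}_{\rm in}-p^{(t)}_{\rm out}}{p^{(t)}_{\rm in}+(k-1)p^{(t)}_{\rm out}} .$$

**Corollary 2.** *Let $p=-2(1+\varepsilon)\log T/\rho$ and $d\ge C\log n$, with $C$ a large absolute constant. Let $\Pi$ project onto the span of the cluster indicators. Let $\widehat\Pi$ project onto $k$ lowest eigenvectors of $F(B)$, where $B$ consists of the sampled shifted Laplacians. With probability at least $1-T/n$,*
$$\|\widehat\Pi-\Pi\|\lesssim\frac{\operatorname{sens}(F)}{\rho}\sqrt{\frac{\log n}{d}} .$$

For this exponent the sensitivity is $O(\sqrt T\log\log(3/\rho))$ for Algorithm 1 and $O(\sqrt T/\rho)$ for $\widetilde M_p$. For $M_p$ it is $T^{\Theta(1/\rho)}$. Our lower bounds concern worst-case perturbations, and we do not claim that sampling noise attains them.

## A Proofs for the sensitivity analysis

Section A.1 reduces Theorem 1 to a commutator inequality, and Section A.2 proves the lower bound. Section A.3 proves Theorems 2 and 4, which also give the upper bound of Theorem 1 for moderate powers. Section A.4 proves the upper bound for large powers. Theorem 3 and the corollaries are proved in Section A.5.

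### A.1 Reduction to a commutator inequality

We use the derivative formulas
$$D\exp(X)[E]=\int_0^1e^{sX}Ee^{(1-s)X}ds,\qquad D\log(S)[E]=\int_0^\infty(S+v)^{-1}E(S+v)^{-1}dv.\tag{1}$$
For two matrices $A,B\in\mathcal A_n$ they give
$$\frac{|p|}{2+\varepsilon}\|A-B\|\le\|f(A)-f(B)\|\le\frac{|p|}{\varepsilon}\|A-B\| .$$
Applying $f$ to the inputs and the output of an $\mathcal A_n$-valued map therefore changes difference quotients by a factor of at most $\kappa\le9$. Moreover,
$$f(m_p(a))=\phi\big(f(a_1),\dots,f(a_T)\big)-\ell,\qquad\text{where }\ \phi(x)=\log\sum_te^{x_t}.$$
Note that $\max x\le\phi(x)\le\max x+\ell$ and $\phi(x+c\mathbf 1)=\phi(x)+c$.

For $\psi:[0,\beta]^T\to\mathbb R$, let $K(\psi)$ be its Lipschitz constant on commuting tuples with spectra in $[0,\beta]$, over all dimensions. Let $H$ be a finite real matrix whose rows $x$ and columns $y$ are labeled by points of $[0,\beta]^T$, with repetitions allowed. Write
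$$\nabla\psi(x,y)=\psi(x)-\psi(y),\qquad (H_\psi)_{xy}=\nabla\psi(x,y)\,H_{xy},\qquad (H_t)_{xy}=(x_t-y_t)H_{xy}.$$

**Lemma 1.** *We have $\Lambda(p,T)\asymp K(\phi)$. Furthermore, $K(\psi)$ is the least constant such that $\|H_\psi\|\le K(\psi)\max_t\|H_t\|$ for all $H$.*

*Proof.* A rule of finite sensitivity equals $M_p$ on commuting tuples. Its sensitivity is thus at least the Lipschitz constant of $M_p$ on such tuples. Algorithm 1 achieves at most twice this constant, because $\|A-B^\sharp\|\le2\|A-B\|$ for commuting $A$. This proves the first claim.

Given commuting tuples $X$ and $Y$, let $H$ be the matrix of inner products between their joint eigenbases, labeled by the joint eigenvalues. Then $\|H_\psi\|=\|\psi(X)-\psi(Y)\|$ and $\|H_t\|=\|X_t-Y_t\|$.

Conversely, given $H$, let $X_t$ be the diagonal matrix listing the $t$-th coordinates of the row labels and then of the column labels. Put
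$$Y_t=e^{\tau\Omega}X_te^{-\tau\Omega},\qquad \Omega=\begin{pmatrix}0&H\\-H^\top&0\end{pmatrix}.\tag{2}$$
As $\tau\downarrow0$, we have $\|\psi(X)-\psi(Y)\|/\tau\to\|H_\psi\|$ and $\|X_t-Y_t\|/\tau\to\|H_t\|$. ∎

For a kernel $k$, let $\|k\|_{\rm m}$ be the infimum of $\sup|u|\cdot\sup|v|$ over all Hilbert space factorizations $k(x,y)=\langle u(x),v(y)\rangle$. Expanding in coordinates shows that, for such a factorization,
$$\Big|\sum_{x,y}\xi_x\,k(x,y)E_{xy}\,\zeta_y\Big|\le\|E\|\;\big\||u|\,\xi\big\|\;\big\||v|\,\zeta\big\|.\tag{3}$$
We need the following standard facts.

- **(S1)** $\|\cdot\|_{\rm m}$ is a norm and is submultiplicative for pointwise products. On functions of $x$ alone or of $y$ alone it is the supremum norm.
- **(S2)** If $k$ is supported on blocks with disjoint rows and disjoint columns, its norm is the largest norm of a block.
- **(S3)** By Fourier inversion, a smooth function on a compact rectangle has finite norm. So does the divided difference of a function whose derivative is a Schwartz function.
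- **(S4)** On $z\ge\alpha>\alpha'\ge z'$, the kernel $1/(z-z')=\int_0^\infty e^{-vz}e^{vz'}dv$ has norm at most $1/(\alpha-\alpha')$.
- **(S5)** If $j$ or $b$ takes at most $m$ values, then $\|1[j>b]\|_{\rm m}\lesssim\log(2+m)$, see [10]. This follows by repeatedly halving the range and using (S2).

### A.2 The lower bound of Theorem 1

We give two examples. The first uses a single scale.

**Lemma 2.** *If $\beta\le\ell$, then $K(\phi)\gtrsim e^{\beta/2}/(1+\beta)$. If $\beta\ge\ell$, then $K(\phi)\gtrsim\sqrt T(1-1/q)$.*

*Proof.* Let $r=\min(T,\lfloor e^\beta\rfloor)$. Choose $r$ disjoint subsets of $\{1,\dots,T\}$, each of size $\lfloor T/r\rfloor\ge T/(2r)$. Label $r$ rows by $\beta$ times their indicator vectors, label a single column by $0$, and let all entries of $H$ be one. Then $\|H_t\|\le\beta$, so
$$K(\phi)\ge\frac{\sqrt r}{\beta}\log\Big(1+\frac{e^\beta-1}{2r}\Big).$$
If $\beta\le\ell$, then $r\asymp e^\beta$, and the right side has order $e^{\beta/2}(1-e^{-\beta})/\beta\asymp e^{\beta/2}/(1+\beta)$. If $\beta\ge\ell$, then $r=T$, and the logarithm is at least $\log(1+e^{\beta-\ell}/4)\gtrsim1+\beta-\ell$. ∎

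The second example shows that $\sqrt T$ and the double logarithm multiply.

**Lemma 3.** *There is an absolute constant $q_0$ such that $K(\phi)\gtrsim\sqrt T\log\log q$ for $q\ge q_0$.*

*Proof.* Translate the cube to $[-\beta/2,\beta/2]^T$. Let $m=\lfloor\log_2(\beta/2\ell)\rfloor\asymp\log q$, and put $c_i=2^i\ell$ for $1\le i\le m$.

The columns are the $m^{T-1}$ points $(-c_{j_1},\dots,-c_{j_{T-1}},0)$. The rows are the $(T-1)m^{T-1}$ points obtained from a column by replacing one coordinate $s<T$ by some $+c_i$. Set
$$H_{xy}=\frac1{(i-j)(c_i+c_j)}$$
if $x$ and $y$ differ only in one coordinate $s$, with $x_s=c_i$, $y_s=-c_j$ and $i\ne j$. All other entries are zero.

We have $H_T=0$. For $s<T$, the nonzero part of $H_s$ is a direct sum of copies of the matrix $(1/(i-j))_{i\ne j}$. Hilbert's inequality gives $\|H_s\|\le\pi$.

Consider a row $x$ with positive coordinate $c_i$. For every column $y$ we have $|\phi(x)-\phi(y)-c_i|\le\ell$. The sum of this row of $H_\phi$ is therefore at least
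$$\sum_{j\ne i}\frac1{(i-j)(1+2^{j-i})}-\sum_j2^{-j}\ \ge\ \frac23\log i-2 .$$
Here the terms with $j<i$ contribute at least $\frac23\log i$, and those with $j>i$ at least $-1$. At least half of the rows have $i\ge m/2$. Applying $H_\phi$ to the all-ones vector gives, for large $m$,
$$\|H_\phi\|\ge\sqrt{(T-1)/2}\;\big(\tfrac23\log(m/2)-2\big).\qquad∎$$

For $1<q\le q_0$ we have $1-1/q\asymp\log(1+\log q)$. The two lemmas thus give the lower bound of Theorem 1.

It remains to realize the examples by graphs. By continuity, we may move the labels into the open cube. Let $A=f^{-1}(X)$ and $B=f^{-1}(Y)$ be the $N\times N$ tuples obtained from (2). The matrices $Z_t=(1+\varepsilon)I-A_t$ are diagonal, with $\|Z_t\|\le1-\delta$ for some $\delta\in(0,1)$. Put
$$P=(1-\delta)I+\frac\delta N\mathbf 1\mathbf 1^\top,\qquad W^{(t)}=\frac12\begin{pmatrix}P+Z_t&P-Z_t\\P-Z_t&P+Z_t\end{pmatrix}.$$
The matrix $W^{(t)}$ has positive entries and unit row sums. For small $\tau$, the same holds with $B$ in place of $A$. In the basis of sums and differences, the shifted Laplacians of the two graphs are
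$$\big((1+\varepsilon)I-P\big)\oplus A_t\qquad\text{and}\qquad\big((1+\varepsilon)I-P\big)\oplus B_t .$$
Both tuples are commuting. The distances between the tuples and between their means are unchanged, which proves the last assertion of Theorem 1.

### A.3 The matrix power mean and its saturated version

All Lipschitz bounds in this section are obtained by bounding derivatives along line segments. By (1),
$$-\gamma S\preceq\dot S\preceq\gamma S\quad\Longrightarrow\quad\|D\log(S)[\dot S]\|\le\gamma .\tag{4}$$
For $b\ge0$ define $\Gamma(b)=\int_0^1e^{b|s-1/2|}ds\asymp e^{b/2}/(1+b)$.

**Lemma 4.** *Let $X$ and $E$ be symmetric, with $X\preceq aI$ and $\|E\|\le1$. For every $b\ge0$,*
$$\pm D\exp(X)[E]\preceq\Gamma(b)\,(e^X+e^{a-b}I).$$

*Proof.* We may assume $a=0$. For $x\le0$ and $s\in[0,1]$,
$$e^{2sx}\le e^{b(1-2s)_+}(e^x+e^{-b}).$$
This is clear for $s\ge1/2$. For $s<1/2$ it holds because a weighted geometric mean of $e^x$ and $e^{-b}$ is at most their sum. Insert this bound into
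$$|\langle\xi,D\exp(X)[E]\xi\rangle|\le\int_0^1\|e^{sX}\xi\|\,\|e^{(1-s)X}\xi\|\,ds.\qquad∎$$

*Proof of Theorem 2.* In the coordinates given by $f$, the mean $M_p$ is $\log(\frac1T\sum_te^{X_t})$, with $0\preceq X_t\preceq\beta I$. Use Lemma 4 with $a=b=\beta$, and note that $e^{X_t}+I\preceq2e^{X_t}$. By (4), the Lipschitz constant is at most $2\Gamma(\beta)$.

For the lower bound it suffices to take $n=2$, since we can pad with a common block. Let $v,w$ be unit vectors whose angle has sine $e^{-\beta/2}$. Let $X_t=\beta vv^\top$ for all $t$. Obtain $Y$ by replacing $\lfloor T/2\rfloor$ of these matrices by $\beta ww^\top$. Then $\|X-Y\|=\beta e^{-\beta/2}$, and
$$\frac1T\sum_te^{Y_t}=I+(e^\beta-1)\big((1-\alpha)vv^\top+\alpha ww^\top\big),\qquad\alpha\in[\tfrac13,\tfrac12].$$
The last matrix in brackets has trace one and determinant at least $\frac29e^{-\beta}$. So the smallest eigenvalue of the mean moves from $0$ to at least $\log(1+\frac29(1-e^{-\beta}))$. Dividing by $\|X-Y\|$ gives the claim. ∎

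The next lemma contains the effect of saturation. It puts no restriction on the spectra.

**Lemma 5.** *For scalars, $G_u(x)=g(\phi(x)-u)$. On all tuples of symmetric matrices, $G_u$ has Lipschitz constant $O(\sqrt T/\ell)$. On tuples with $X_t\preceq(u-v)I$ for all $t$, where $v\ge0$, the constant is $O(\Gamma((\ell-v)_+))$.*

*Proof.* If all $x_t\le u+1$, then $\log S_u(x)=\phi(x)-u$. Otherwise both numbers exceed $1$, where $g=1$. This proves the first claim.

For the other claims we may take $u=0$. Write $G_0=\tilde g(\log(I+S_0))$, where $\tilde g(y)=g(\log(e^y-1))$ for $y>0$ and $\tilde g(y)=0$ otherwise. In an eigenbasis, the derivative of a matrix function is the entrywise product with its divided differences. By (S3) and (3), both $\tilde g$ and $e_*$ are Lipschitz on symmetric matrices, with absolute constants.

Let $w=e_*+1/T$, so that $\sum_tw(X_t)=I+S_0$. By (4), a Lipschitz constant $O(\gamma)$ for $G_0$ follows once we show, for a single matrix $X$, that
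$$\pm De_*(X)[E]\preceq\gamma\,w(X)\qquad\text{for }\|E\|\le1.\tag{5}$$
If $X\preceq-vI$, this is Lemma 4 with $a=-v$ and $b=(\ell-v)_+$.

For general $X$, let $P_1,P_2,P_3$ be its spectral projections for $(-\infty,-\ell/2)$, $[-\ell/2,1]$ and $(1,\infty)$. If $\langle\xi,w(X)\xi\rangle=1$, then
$$\|P_1\xi\|\le T^{1/2},\qquad\|P_2\xi\|\le T^{1/4},\qquad\|P_3\xi\|\le1 .$$
We split $\langle\xi,De_*(X)[E]\xi\rangle$ into blocks.

- On the range of $P_1+P_2$ we have $e_*=\exp$. Lemma 4 with $a=1$ and $b=1+\ell$ bounds this part by $\Gamma(1+\ell)$.
- The blocks $(2,3)$, $(3,2)$ and $(3,3)$ have norm $O(1)$, so they contribute $O(T^{1/4})$.
- By (S4), the blocks $(1,3)$ and $(3,1)$ have norm $O(1/\ell)$, so they contribute $O(\sqrt T/\ell)$.

Each contribution is $O(\sqrt T/\ell)$, which proves (5). ∎

*Proof of Theorem 4.* Let $X_t=f(A_t)$ and $\Phi(X)=\int_{\ell-1}^{\ell+\beta+1}G_u(X)\,du-I$. We have $\int_{-\infty}^bg=b$ for $b\ge1$. By Lemma 5, it follows that $\Phi(x)=\phi(x)-\ell$ for $x\in[0,\beta]^T$. This proves the first property.

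Suppose $X_t\succeq cI$ for all $t$, where $c\in[0,\beta]$. Then $S_u\succeq Te_*(c-u)I$. Hence $G_u\succeq g(c+\ell-u)I$, and so $\Phi\succeq cI$.

Suppose in addition that the kernels of the $X_t-cI$ have trivial intersection. For $u$ near $c+\ell$, the function $e_*$ is strictly increasing near $c-u$, and $g$ is strictly increasing near $c+\ell-u$. The bounds on $S_u$ and $G_u$ are then strict, and so $\Phi\succ cI$. The same arguments apply with all inequalities reversed.

The non-strict bounds with $c=0$ and $c=\beta$ show that $\widetilde M_p(A)\in\mathcal A_n$. For the second property, let $\mathcal U$ be the sum of the ranges. It is invariant under every $A_t$. The strict bound with $c=f(1+\varepsilon)$ gives $\widetilde M_p(A)\prec(1+\varepsilon)I$ on $\mathcal U$. On $\mathcal U^\perp$ we have $\widetilde M_p(A)=(1+\varepsilon)I$ by the first property.

Finally, use the general bound of Lemma 5 for $u\le\beta$, and its last bound with $v=u-\beta$ for $u\ge\beta$. Up to a constant, the Lipschitz constant of $\Phi$ is at most
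$$(1+\beta-\ell)\frac{\sqrt T}\ell+\int_0^{\ell+1}\Gamma((\ell-v)_+)\,dv\ \lesssim\ (1+\beta-\ell)\frac{\sqrt T}{\ell}.\qquad∎$$

### A.4 The upper bound of Theorem 1

Theorem 2 covers $\beta\le\ell$. Theorem 4 covers $\beta\ge\ell$ with $q\le2$, since there $q-1\asymp\log(1+\log q)$. For the remaining range, put $\sigma_j=2^j\ell$ and let $J\ge0$ be the least integer with $\beta<4\sigma_J$. If $q\ge2$, then $\log(2+J)\lesssim\log(1+\log q)$. By Lemma 1, it therefore suffices to prove the following.

**Theorem 5.** *If $\|H_t\|\le1$ for all $t$, then $\|H_\phi\|\lesssim\sqrt T\log(2+J)$.*

We describe a randomized search for a nearly largest coordinate of $x$. We then split $\phi(x)-\phi(y)$ according to the round in which the searches on $x$ and on $y$ separate. A round costs $\log(2+J)$ times the square root of the number of coordinates that are still relevant, and this number decreases geometrically.

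<u>*The search.*</u> For an index $r$, called the pivot, put
$$a_r(x)=\max x-x_r,\qquad \phi_r(x)=\phi(x)-x_r,\qquad\text{so that}\quad 0\le\phi_r\le a_r+\sigma_0 .$$
Fix a smooth nondecreasing function $\theta$ with $\theta=0$ on $(-\infty,1]$ and $\theta=\pi/2$ on $[2,\infty)$. For each round, fix an ordering of $\{1,\dots,T\}$.

A round starts in a state $(r,j_0)$, and the first state is $(1,J)$. The round performs tests $(j,s)$ for $j=j_0,j_0-1,\dots,0$, running for each $j$ through all $s$ in the given order. Test $(j,s)$ succeeds with probability $\sin^2\theta_{js}(x)$, where
$$\theta_{js}(x)=\theta\big(d_s(x)/\sigma_j\big),\qquad d_s(x)=x_s-x_r .$$
At the first success, a new round starts in the state $(s,j)$. If there is no success, the search stops.

All tests at scale $j$ can fail only if $a_r(x)<2\sigma_j$, and a success decreases $a_r(x)$. By induction,
$$a_r(x)<4\sigma_j\quad\text{whenever a test at scale $j$ is performed.}\tag{6}$$
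A success at $(j,s)$ therefore implies
$$a_r(x)/4<\sigma_j<x_s-x_r\le a_r(x),\qquad a_s(x)\le\tfrac34\,a_r(x).\tag{7}$$
In particular there are at most $T$ rounds. When the search stops, $a_r(x)<2\sigma_0$.

A *history* $h$ of depth $|h|=i$ is a list of $i$ successes. It determines the state $(r,j_0)$ of the next round. Let $V_h(x)^2$ be the probability that the search on $x$ reaches $h$, with $V_h\ge0$. We count the relevant coordinates by
$$\omega_s(x)^2=\min\Big\{1,\frac{\sigma_{j_0}}{|d_s(x)|}\Big\},\qquad \Psi_h=\sum_s\omega_s^2,\qquad\Psi^{(i)}=\sum_{|h|=i}V_h^2\,\Psi_h .$$
Here $\omega_s=1$ when $d_s=0$. The term $s=r$ shows that $\Psi_h\ge1$.

**Lemma 6.** *If the orderings of the rounds are independent and uniform, then $\mathbb E\,\Psi^{(i)}(x)\lesssim T(3/4)^{i/2}$ for all $x$ and $i$.*

*Proof.* Let $N(r)=\#\{t:x_t>x_r\}$. Consider a round with pivot $r$. The probability of reaching a given scale does not depend on the ordering. Let $\pi_t$ be the success probabilities at that scale. Once the scale is reached, $s$ is selected there with probability
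$$\pi_s\int_0^1\prod_{t\ne s}(1-v\pi_t)\,dv .$$
The difference of these probabilities for $s$ and $s'$ is a nonnegative multiple of $\pi_s-\pi_{s'}$. So an index with a larger coordinate is at least as likely to be selected.

Only the $N(r)$ indices with $x_s>x_r$ can be selected. Among them $N(s)$ is nonincreasing in $x_s$, and its average is at most $N(r)/2$. By Chebyshev's sum inequality, each round at least halves $N$ in expectation, where we count $N=0$ after stopping.

Let $r_0,\dots,r_i$ be the pivots along a history $h$ of depth $i\ge1$ with $V_h(x)\ne0$, and let $\nu=\lfloor i/2\rfloor$. By (7), the current scale satisfies
$$\sigma_{j_0}\le a_{r_{i-1}}(x)\le(3/4)^{i-1-\nu}a_{r_\nu}(x).$$
Also by (7), every $s$ with $x_s\le x_{r_\nu}$ has $x_{r_i}-x_s\ge a_{r_\nu}(x)/4$. Hence
$$\Psi_h(x)\le N(r_\nu)+4T(3/4)^{i-1-\nu}.$$
The first term has expectation at most $T2^{-\nu}$. Together with $\Psi^{(0)}\le T$, this proves the lemma. ∎

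<u>*One round.*</u> Fix the orderings and a history $h$ with state $(r,j_0)$. We only consider points where $V_h\ne0$. Let $R_{js}$ be the product of the cosines of the angles of all tests preceding $(j,s)$ in this round. Put
$$U_{js}=R_{js}\sin\theta_{js},\qquad R_{js}^+=R_{js}\cos\theta_{js},$$
and let $U_{\rm stop}$ be the product of all the cosines. Then $U_{js}^2$ and $U_{\rm stop}^2$ are the probabilities of the outcomes of the round. The kernel
$$\Delta_h(x,y)=1-U_{\rm stop}(x)U_{\rm stop}(y)-\sum_{j,s}U_{js}(x)U_{js}(y)$$
measures how much the two searches separate in this round.

**Lemma 7.** *For vectors $\xi,\zeta$ supported where $V_h\neq0$,*
$$\Big|\sum_{x,y}\xi_x\,\Delta_h(x,y)\nabla\phi_r(x,y)H_{xy}\,\zeta_y\Big|\lesssim\log(2+J)\Big(\|\xi\|\,\|\Psi_h^{1/2}\zeta\|+\|\Psi_h^{1/2}\xi\|\,\|\zeta\|\Big).$$

*Proof.* Telescoping over the tests gives
$$\Delta_h(x,y)=\sum_{j,s}R_{js}(x)R_{js}(y)\big(1-\cos(\theta_{js}(x)-\theta_{js}(y))\big).$$
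Define the smooth symmetric function $Q$ and the kernels $k_s$ by
$$Q(z,z')=\frac{\tan\frac{\theta(z)-\theta(z')}2}{z-z'},\qquad k_s((x,j),y)=R^+_{js}(y)\;Q\Big(\frac{d_s(x)}{\sigma_j},\frac{d_s(y)}{\sigma_j}\Big)\,\frac{\phi_r(x)-\phi_r(y)}{\sigma_j}.$$
Using $1-\cos\alpha=\sin\alpha\,\tan(\alpha/2)$ and expanding the sine of the difference, we obtain
$$\Delta_h\nabla\phi_r=\sum_{j,s}\Big[U_{js}(x)\,k_s((x,j),y)+U_{js}(y)\,k_s((y,j),x)\Big]\nabla d_s .\tag{8}$$
We claim that, on the rows $(x,j)$ with $U_{js}(x)\ne0$,
$$\big\|k_s((x,j),y)/\omega_s(y)\big\|_{\rm m}\lesssim\log(2+J).\tag{9}$$

Write $z=d_s(x)/\sigma_j$ and $z'=d_s(y)/\sigma_j$. By (6), these rows satisfy $1<z<4$ and $\phi_r(x)\le5\sigma_j$. Likewise, $R_{js}^+(y)\ne0$ implies $a_r(y)<4\sigma_j$ and $\phi_r(y)\le5\sigma_j$.

Let $b=b(y)\ge0$ be the least integer with $\max(a_r(y),|d_s(y)|)\le\sigma_b$. Since $j\le j_0$, we have $1/\omega_s(y)\le\max(1,2^{(b-j)/2})$. We estimate the block with given $j$ and $b$, using (S1) throughout.

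- **If $j>b$,** all angles at scales at least $j$ vanish at $y$. So $R_{js}^+(y)=1$. Also $\omega_s(y)=1$, $|z'|\le2^{b-j}\le\frac12$ and $\phi_r(y)\le2\sigma_b$. We have
$$Q(z,z')=\tan\frac{\theta(z)}2\,\Big(\frac1z+\frac{z'}{z(z-z')}\Big).$$
By (S4), the block equals
$$c(x,j)=\frac{\phi_r(x)}{z\sigma_j}\tan\frac{\theta(z)}2\in[0,5]$$
plus a kernel of norm $O(2^{b-j})$.
- **If $b-2\le j\le b$,** then $|z'|\le4$. By (S3), the block of $k_s/\omega_s$ has norm $O(1)$.
- **If $j\le b-3$,** every nonzero column has $a_r(y)<4\sigma_j\le\sigma_{b-1}$. By minimality of $b$, and since $d_s\le a_r$, this forces $d_s(y)<-\sigma_{b-1}$. Thus $z'<-2^{b-j-1}$ and $\theta(z')=0$. By (S4), the block of $k_s/\omega_s$ has norm $O(2^{(j-b)/2})$.

Hence $k_s/\omega_s$ equals $c(x,j)\,1[j>b]$ plus a kernel whose $(j,b)$ block has norm $O(2^{-|j-b|/2})$. The first part has norm $O(\log(2+J))$ by (S5). For the second, apply (S2) to each fixed value of $j-b$ and sum the geometric series. This proves (9).

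By (9), we can write $k_s=\langle u_s(x,j),v_s(y)\rangle$ with $|u_s|\lesssim\log(2+J)$ and $|v_s|\le\omega_s$. Put $\tilde u_s(x)=\sum_jU_{js}(x)u_s(x,j)$. At most two terms of this sum are nonzero, because $1<z<4$. Since $\sum_{j,s}U_{js}^2\le1$, we get
$$\sum_s|\tilde u_s(x)|^2\lesssim\log^2(2+J),\qquad\sum_s|v_s(y)|^2\le\Psi_h(y).$$
Now apply (3) with $E=H_s-H_r$, which has norm at most $2$, and use Cauchy–Schwarz in $s$. The first half of (8) contributes at most a constant times $\log(2+J)\|\xi\|\,\|\Psi_h^{1/2}\zeta\|$. The second half is bounded in the same way, with rows and columns exchanged. ∎

<u>*Summing the rounds.*</u>

*Proof of Theorem 5.* For a function $V$, write $[V]$ for the kernel $V(x)V(y)$. Extending $h$ by the success $(j,s)$ gives a history $hjs$ with $V_{hjs}=V_hU_{js}$. Since $\phi_r=\phi_s+d_s$, the definition of $\Delta_h$ gives
$$[V_h]\nabla\phi_r=[V_h]\Delta_h\nabla\phi_r+[V_hU_{\rm stop}]\nabla\phi_r+\sum_{j,s}[V_{hjs}]\big(\nabla d_s+\nabla\phi_s\big).$$
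Iterating from the empty history yields the finite expansion
$$\nabla\phi=(x_1-y_1)+\sum_h[V_hU_{\rm stop}]\nabla\phi_r+\sum_h[V_h]\Delta_h\nabla\phi_r+\sum_h\sum_{j,s}[V_{hjs}]\nabla d_s,\tag{10}$$
where $r$ and $d_s$ refer to the pivot of $h$. Multiply (10) entrywise by $H$ and test against unit vectors $\xi,\zeta$. The first term contributes at most $1$.

For the second term, note that $0\le\phi_r\le3\ell$ wherever $V_hU_{\rm stop}\neq0$. At such points $\phi_r$ agrees with
$$\psi_r(x)=-1+\int_{-1}^{3\ell+1}G_u(x-x_r\mathbf 1)\,du .$$
Lemma 5 gives $K(\psi_r)\lesssim(3\ell+2)\sqrt T/\ell\lesssim\sqrt T$. By Lemma 1, $\|H_{\psi_r}\|\lesssim\sqrt T$. Since $\sum_h(V_hU_{\rm stop})^2=1$, Cauchy–Schwarz bounds the second term by $O(\sqrt T)$.

For the last two terms put
$$\eta_i=\Big(\sum_x\xi_x^2\,\Psi^{(i)}(x)\Big)^{1/2}+\Big(\sum_y\zeta_y^2\,\Psi^{(i)}(y)\Big)^{1/2}.$$
Apply Lemma 7 to $V_h\xi$ and $V_h\zeta$. By Cauchy–Schwarz and $\sum_{|h|=i}V_h^2\le1$, the histories of depth $i$ contribute $O(\eta_i\log(2+J))$ to the third term. They contribute at most $2\eta_{i+1}$ to the fourth, because $\|H_s-H_r\|\le2$ and $\Psi_h\ge1$. Altogether,
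$$|\langle\xi,H_\phi\zeta\rangle|\lesssim\sqrt T+\log(2+J)\sum_i\eta_i .$$

The left side does not depend on the orderings, so we may average over them. Jensen's inequality and Lemma 6 give $\mathbb E\,\eta_i\lesssim\sqrt T(3/4)^{i/4}$. Summing over $i$ proves Theorem 5, and with it Theorem 1. ∎

### A.5 The limit cases and the corollaries

*Proof of Theorem 3.* After a shift, and a reflection if $p=-\infty$, the function to consider is $\phi=\max$ on $[0,2]^T$. By the proof of Lemma 1, only $n\times n$ matrices $H$ are needed for the upper bound.

Repeat Section A.4 with $\phi_r=a_r$ and $\sigma_j=2^j\sigma_0$. Choose $\sigma_0>0$ so that $2\sigma_0$ is below every positive value of $a_r$ at a label of $H$. Then $\phi_r=0$ when the search stops, so the second term of (10) vanishes. The number $J$ entered only through (S5). Since $b(y)$ takes at most $n$ values, $\log(2+J)$ can be replaced by $\log(2+n)$.

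For the lower bound, the example of Lemma 2 with $r=T$ has dimension $T+1$ and gives the ratio $\sqrt T$ for the maximum. The estimates of Lemma 3 also hold for the maximum, and by homogeneity that example fits into the cube for every $m$. With two layers it has dimension $2m$ and ratio of order $\log m$. Repeating a layer and padding with a common block extend these examples to all $n>T\ge2$. ∎

*Proof of Corollary 1.* For $\beta\le\ell$ the ratio is bounded by Theorems 1 and 2. For $s=\beta-\ell\ge0$, Lemma 2 and Theorem 4 give
$$\sqrt T\,\frac{1+s}{1+\beta}\lesssim\Lambda(p,T)\lesssim\sqrt T\,\frac{1+s}{\ell}.$$
By Theorem 2, the ratio then lies between constant multiples of $e^{s/2}/(1+s)^2$ and $e^{s/2}$. It remains to note that $e^s=\kappa^{|p|}/T$. ∎

*Proof of Corollary 2.* The shifted Laplacians $A_t$ of the expected graphs have common eigenspaces. Their eigenvalues are $\varepsilon$ on $\mathbf 1$, $1+\varepsilon-\rho_t$ on its orthogonal complement in the range of $\Pi$, and $1+\varepsilon$ on the kernel of $\Pi$. For our choice of $p$,
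$$m_p\big((1+\varepsilon-\rho_t)_t\big)\le T^{1/|p|}(1+\varepsilon-\rho)\le(1+\varepsilon)\,e^{-\rho/(2+2\varepsilon)}\le1+\varepsilon-\rho/4 .$$
So $\Pi$ projects onto the $k$ lowest eigenvectors of $M_p(A)$, and the spectral gap is at least $\rho/4$.

We use the following consequence of [17, Theorem 3.1]. Let a random graph have independent edges and minimum expected degree $d\ge C\log n$. With probability at least $1-1/n$, its normalized Laplacian is within $O(\sqrt{\log n/d})$, in operator norm, of that of the expected graph.

A union bound over the layers gives $\|A-B\|\lesssim\sqrt{\log n/d}$ with probability at least $1-T/n$. Definition 1 and the Davis–Kahan theorem now give the claim. ∎
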